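# Stepwise model selection for Markov random fields on graphs needs doubly exponential samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leonardi and Severino estimate the graph of a Markov random field by maximizing a penalized pseudo-likelihood over all graphs, and they suggest stepwise search as a way to compute the maximizer. We determine how much data this shortcut costs. For Ising models on $d$ vertices with maximal degree $\Delta$, the exact maximizer needs $e^{O(\Delta)}\log d$ observations. We prove that with $\exp(e^{O(\Delta)})\log d$ observations of a mixing process, the true graph is the only local maximum of the criterion. We then show that the double exponential is necessary: stepwise search can fail with $\exp(e^{c\Delta})$ independent observations, even if it may delete edges and add any fixed number of edges at once. The same example defeats forward selection of neighborhoods under every stopping rule. In particular, the doubly exponential sample bound for Bresler's greedy algorithm cannot be improved to a single exponential.

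## 1. Introduction

Let $X^{(1)},\dots,X^{(n)}$ be consecutive observations of a stationary process on $A^V$, with $A$ finite and $|V|=d$. Let $\pi$ be the law of one observation and $G^*$ its graph of conditional dependencies. Leonardi and Severino (2023) estimate $G^*$ by the graph $\widehat G$ that maximizes

$$
\log\widehat L(G)-\lambda\sum_{v\in V}|A|^{|G(v)|},\tag{1}
$$

where $\widehat L$ is the maximal pseudo-likelihood and $G(v)$ is the neighborhood of $v$ in $G$. Their consistency theorem concerns the exact maximizer, and for computation they propose heuristics such as stepwise search. We ask how many more observations are needed when the maximizer is sought in this way.

There is a reason to expect a loss. Each edge at $v$ multiplies the price of the next one by $|A|$, so a vertex can afford only about $\log n$ neighbors. A search that spends this allowance on the wrong vertices may be unable to buy the right ones.

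Greedy methods for Markov random fields have been studied extensively. Tsamardinos et al. (2003) and Netrapalli et al. (2010) grow neighborhoods by conditional mutual information. The latter prove consistency under correlation decay and large girth. A non-neighbor can be more informative than every neighbor (Bento and Montanari, 2009), and Ray et al. (2015) add deletion steps for this reason. Jalali et al. (2011) analyse a parametric forward-backward method under restricted convexity. Pensar et al. (2017) apply hill climbing to a pseudo-likelihood score on graphs.

The closest work is that of Bresler (2015), extended by Hamilton et al. (2017). He proved that forward selection followed by pruning learns Ising models of maximal degree $\Delta$, with couplings bounded above and below, from $\exp(e^{O(\Delta)})\log d$ independent observations. A single exponential in $\Delta$ is necessary for any method (Santhanam and Wainwright, 2012), and it was later attained by convex and online methods (Vuffray et al., 2016; Klivans and Meka, 2017). As far as we know, it has remained undecided whether the second exponential belongs to greedy selection or only to its analysis.

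We show that it belongs to greedy selection. We prove a doubly exponential lower bound both for stepwise maximization of (1) and for forward selection, including Bresler's algorithm. For (1) we also prove a matching upper bound, valid from every starting graph. This upper bound does not follow from Bresler's entropy-increment argument, because an edge at $v$ may be kept solely for the benefit of its other endpoint.

Section 2 introduces the models, and Section 3 gives deviation bounds for mixing samples. Section 4 contains the upper bound and Section 5 the lower bounds. Auxiliary results are proved in the Appendix.

## 2. Markov random fields and conditional entropies

Write $q=|A|\ge2$ and assume $d\ge 2$. For $S\subset V\setminus\{v\}$, let $H(v|S)$ be the conditional entropy of $X_v$ given $X_S$ under $\pi$, and put

$$
I(v;z|S)=H(v|S)-H(v|S\cup\{z\}).
$$

For positive $\pi$, the neighborhood $G^*(v)$ is the smallest set of vertices on which $\pi(a_v|a_{V\setminus\{v\}})$ depends.

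**Definition 1.** Let $\delta,\tau\in(0,1]$. A positive law $\pi$ is *$(\Delta,\delta,\tau)$-regular* if the following hold.

1. The degrees of $G^*$ are at most $\Delta$.
2. $\pi(a_v|a_{V\setminus\{v\}})\ge\delta$ for all $v$ and $a$.
3. If $S\not\supset G^*(v)$, then $I(v;u|S)\ge\tau$ for some $u\in G^*(v)\setminus S$.

The third condition says that single edges carry information. It excludes laws such as a noisy parity on three variables.

Fix $\beta>0$. Let $\mathcal I(\Delta)$ be the class of Ising models

$$
\pi(x)\propto\exp\Big(\sum_{uv\in G^*}J_{uv}x_ux_v+\sum_vh_vx_v\Big),\qquad x\in\{-1,1\}^V,
$$

with degrees at most $\Delta$, $\beta/2\le|J_{uv}|\le\beta$ and $|h_v|\le\beta$. The next lemma is a version of the structural result of Bresler (2015).

**Lemma 2.** *Every law in $\mathcal I(\Delta)$ is $(\Delta,\delta,\tau)$-regular with $\delta=\frac12e^{-2\beta(\Delta+1)}$ and $\tau=\beta^2\delta^4/(2\Delta^2)$.*

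For spins we also use the score

$$
\nu(v;z|S)=\mathbb E\,\big|\mathrm{Cov}(X_v,X_z\mid X_S)\big|,
$$

which is twice Bresler's average conditional influence. Both scores are Lipschitz in the Hellinger distance $\mathrm{He}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$.

**Lemma 3.** *If the joint law of the variables involved changes from $P$ to $P'$, then $H(v|S)$ changes by at most $2\sqrt q\,\mathrm{He}(P,P')$, and $\nu(v;z|S)$ changes by at most $8\,\mathrm{He}(P,P')$.*

## 3. Empirical entropies of mixing processes

Let $\mathcal F_i$ be generated by $X^{(1)},\dots,X^{(i)}$. We assume that for all $i,\ell\ge1$ and $x\in A^V$,

$$
\big|\mathbb P(X^{(i+\ell)}=x\mid\mathcal F_i)-\pi(x)\big|\le\psi(\ell)\pi(x),\qquad \Psi:=1+\sum_{\ell\ge1}\psi(\ell)<\infty .\tag{2}
$$

This follows from the mixing hypothesis of Leonardi and Severino. Independent samples have $\Psi=1$. A hat marks a quantity computed from the empirical law $\widehat\pi$, and $\pi_W$ denotes the marginal on $W$.

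**Proposition 4.** *Assume (2) and condition 2 of Definition 1. Let $\rho\in(0,1)$ and $\Lambda=\log(1/\delta)$. There is $C=C(q,\Psi)$ such that, with $\lambda_0=C\Lambda\log(d/\rho)$, the following hold simultaneously with probability at least $1-\rho$.*

*(i) For all $W\subset V$, $\ \mathrm{He}^2(\widehat\pi_W,\pi_W)\le Cq^{|W|}\log(d/\rho)/n$.*

*(ii) For all $v$ and $S$, $\ |\widehat H(v|S)-H(v|S)|\le\lambda_0q^{|S|}/n+\sqrt{\lambda_0\Lambda(|S|+1)/n}$.*

*(iii) If $G^*(v)\subset S'\subset S$, then $\widehat H(v|S')-\widehat H(v|S)\le\lambda_0q^{|S|}/n$.*

## 4. The criterion and its local maxima

Put $\theta=\lambda/n$. After division by $n$, the criterion (1) becomes

$$
F(G)=-\sum_{v\in V}\big[\widehat H(v|G(v))+\kappa_v\big],\qquad \kappa_v=\kappa_v(G)=\theta q^{|G(v)|}.
$$

Adding an edge $uv$ raises the penalty by $(q-1)(\kappa_u+\kappa_v)$. Deleting it lowers the penalty by at least $(\kappa_u+\kappa_v)/2$. A graph is a *local maximum* if no addition or deletion of one edge increases $F$.

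**Theorem 5.** *Assume (2) and let $\pi$ be $(\Delta,\delta,\tau)$-regular. There is $C=C(q,\Psi)$ such that, on the event of Proposition 4, the following hold for all $\lambda\ge C\Lambda\log(d/\rho)$.*

*(a) If $n/\lambda\ge Cq^\Delta(\Lambda/\tau)^3$, then $G^*$ is the unique maximizer of $F$.*

*(b) If moreover $\log(n/\lambda)\ge C(\Delta+1)^2/(\delta\tau^2)$, then $G^*$ is the only local maximum of $F$.*

On $\mathcal I(\Delta)$, part (a) requires $n/\lambda\ge e^{O(\Delta)}$ and part (b) requires $n/\lambda\ge\exp(e^{O(\Delta)})$. Neither bound on $n/\lambda$ depends on $d$.

The proof of (b) rests on the fact that only a few members of a large neighborhood can be indispensable. The argument is related to the classical square-root bound on the total influence of a monotone Boolean function.

**Lemma 6.** *Under conditions 1 and 2 of Definition 1, for all $R\subset S\subset V\setminus\{v\}$,*

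$$
\sum_{w\in R}I(v;w|S\setminus\{w\})\le2\sqrt{(\Delta+1)|R|/\delta}.
$$

*Proof.* Suppose first that $R$ is nonempty and spans no edge of $G^*$. Given $X_{V\setminus R}$, the variables $X_w$, $w\in R$, are independent, and each takes every value with probability at least $\delta$. We can therefore generate them in two stages. First choose a set $\mathcal Z\subset R$, independently of $X_{V\setminus R}$, by including each vertex independently with probability $q\delta$. Then draw $X_w$ uniformly for $w\in\mathcal Z$, and from the residual conditional law for $w\notin\mathcal Z$.

Let $\mathbf w$ be uniform on $R$, and obtain $\widetilde X$ from $X$ by redrawing the coordinate $\mathbf w$ uniformly. In law, this amounts to replacing $\mathcal Z$ by $\mathcal Z\cup\{\mathbf w\}$. The law of the latter set has density $f=|\mathcal Z|/(q\delta|R|)$ with respect to that of $\mathcal Z$. By data processing, the squared Hellinger distance between the laws of $X$ and $\widetilde X$ is at most

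$$
\mathbb E(\sqrt f-1)^2\le\mathbb E(f-1)^2\le\frac1{q\delta|R|}.
$$

Since $\widetilde X_v=X_v$, Lemma 3 gives

$$
\frac1{|R|}\sum_{w\in R}H(v|S\setminus\{w\})=H(X_v|\widetilde X_S,\mathbf w)\le H(X_v|\widetilde X_S)\le H(v|S)+\frac2{\sqrt{\delta|R|}}.
$$

Thus the sum in the lemma is at most $2\sqrt{|R|/\delta}$. A general $R$ splits into at most $\Delta+1$ sets spanning no edge, and Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 5.* Let $\zeta=1/(68q)$, and take $C$ so large that $\lambda\ge2\lambda_0/\zeta$. The square root in Proposition 4(ii) is then at most $\sqrt{\theta\Lambda(|S|+1)}$. Let $s_0=\lceil\log_q(1/\theta)\rceil$. For $|S|\le s_0$, this bound is at most $\zeta\tau/2$ by the hypothesis of (a). For $|S|>s_0$, it is at most $\frac12\zeta\tau q^{|S|-s_0}\le\frac12\zeta\theta q^{|S|}$. Hence

$$
|\widehat H(v|S)-H(v|S)|\le\zeta\big(\tau+\theta q^{|S|}\big)\quad\text{for all }v,S.\tag{3}
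$$

*Part (a).* It suffices to show that $G^*(v)$ uniquely minimizes $\widehat H(v|S)+\theta q^{|S|}$ for each $v$. Strict supersets are excluded by Proposition 4(iii). If $S\not\supset G^*(v)$, regularity gives $H(v|S)\ge H(v|G^*(v))+\tau$. By (3), the value at $S$ exceeds the value at $G^*(v)$ by at least $\tau-2\zeta\tau-2\theta q^\Delta>0$.

*Part (b).* Let $G$ be a local maximum. Put $V_1=\{v:\kappa_v\ge\tau/(4q)\}$, and let $V_2$ consist of $V_1$ and its neighbors in $G^*$. Then $|V_2|\le(\Delta+1)|V_1|$. We claim that

$$
G(v)\supset G^*(v)\quad\text{for every }v\notin V_2.\tag{4}
$$

Otherwise choose $u\in G^*(v)\setminus G(v)$ with $I(v;u|G(v))\ge\tau$. Neither $u$ nor $v$ lies in $V_1$. Adding $uv$ therefore raises the penalty by less than $\tau/2$. By (3), it lowers the sum of the empirical entropies by at least $\tau-3\zeta\tau>\tau/2$. This contradicts local maximality and proves (4).

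If $V_1=\emptyset$, then $G\supset G^*$. By Proposition 4(iii), deleting any edge of $G\setminus G^*$ would increase $F$. Hence $G=G^*$.

Suppose now that $V_1\ne\emptyset$, and let $E_1$ be the set of edges of $G$ that meet $V_1$. For $uv\in E_1$, write $I_{vu}=I(v;u|G(v)\setminus\{u\})$ and $\kappa=\kappa_u+\kappa_v\ge\tau/(4q)$. Deleting $uv$ does not increase $F$, so (3) gives

$$
\kappa/2\le I_{vu}+I_{uv}+\zeta(4\tau+2\kappa)\le I_{vu}+I_{uv}+\kappa/4.
$$

Thus $I_{vu}+I_{uv}\ge\tau/(16q)$.

If $v\notin V_2$, then $u\in V_1$ and so $u\notin G^*(v)$. In this case (4) gives $I_{vu}=0$. Let $m_v$ be the number of edges of $E_1$ at $v$. Summing over $E_1$ and using Lemma 6 and Cauchy–Schwarz, we get

$$
\frac{\tau|E_1|}{16q}\le\sum_{v\in V_2}2\sqrt{\frac{(\Delta+1)m_v}\delta}\le2(\Delta+1)\sqrt{\frac{2|V_1||E_1|}\delta}.
$$

Each vertex of $V_1$ has degree at least $\log_q(\tau/(4q\theta))$ in $G$. Consequently

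$$
\log_q\frac{\tau n}{4q\lambda}\le\frac{2|E_1|}{|V_1|}\le\frac{4096\,q^2(\Delta+1)^2}{\delta\tau^2},
$$

which contradicts the hypothesis of (b) when $C$ is large. ∎

## 5. Stepwise search and its failure

We consider two families of procedures. The first works on whole graphs.

**Definition 7.** A *greedy path of range $r$* is a sequence of graphs $G_0,G_1,\dots$, starting at the empty graph, along which $F$ does not decrease. Each step has the form $G_{t+1}=K\cup E$, where $K\subset G_t$ and $E$ is a set of at most $r$ edges outside $K$ such that

$$
F(K\cup E)\ge F(K\cup E')\quad\text{whenever }|E'|\le|E|.\tag{5}
$$

Deletions are thus unrestricted, and additions are the best available of their size. The definition covers forward search, forward-backward search, and steepest ascent over all changes of at most $r$ edges, including swaps.

The second family works on one neighborhood and uses no penalty.

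**Definition 8.** *Forward selection at $v$*, with score $\widehat I$ or $\widehat\nu$, starts from $S_0=\emptyset$. It obtains $S_{t+1}$ by adding the vertex $z\notin S_t\cup\{v\}$ of largest score given $S_t$, with ties broken by a fixed order. It halts when all scores vanish.

A threshold or another stopping rule only truncates this sequence, and subsequent pruning only removes vertices. So if forward selection misses a neighbor, the algorithms of Netrapalli et al. (score $\widehat I$) and Bresler (score $\widehat\nu$) miss it for every positive threshold.

**Theorem 9.** *Fix $\beta>0$ and $r\ge1$. There are $c,C>0$ such that, for every large $\Delta$, some $\pi\in\mathcal I(\Delta)$ with $d\le e^{C\Delta}$ has a vertex $o$ with the following properties. For each $n\le\exp(e^{c\Delta})$, an independent sample of size $n$ satisfies (a) and (b) with probability at least $1-e^{-c\Delta}$.*

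*(a) If $n\ge e^{C\Delta}$, then for every $\lambda\ge C\Delta^2$ no greedy path of range $r$ reaches a graph containing $G^*$. If also $n\ge e^{C\Delta}\lambda$, then $\widehat G=G^*$, but no such path ever joins $o$ to one of its true neighbors.*

*(b) With either score, forward selection at $o$ halts at a set that does not contain $G^*(o)$.*

Part (a) holds for all these $\lambda$ at once, so choosing among them by cross-validation does not help. For $\lambda=c_0\log n$, it covers every $n$ between $e^{O(\Delta^2)}$ and $\exp(e^{c\Delta})$. Since steepest ascent ends at a local maximum, the double exponential in Theorem 5(b) is necessary.

In the example, $X_o$ depends on the other variables only through a hidden sign. Its neighbors determine this sign jointly, but any $r$ of them say almost nothing about it. Exponentially many other variables, the decoys, each say a little more. The decoys are independent fair signs, so selecting them uses up the sample.

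The construction combines three familiar devices. These are additive secret sharing, the use of one auxiliary unit per configuration (Le Roux and Bengio, 2008), and the representation of a variable by a ferromagnetic cluster (Choi, 2008).

**Parameters.** Let $m=\lfloor\Delta/12\rfloor$, let $k$ be the largest power of two not exceeding $e^{c_1m}$, and let $s=3\log_2k$. From now on, constants depend only on $\beta$ and $r$. The exponents of $k$ below do not depend on $c_1$. We choose $c_1>0$ so small that $2(r+1)s+1\le\Delta$ and that $e^{-\beta m}$ is below each of the finitely many negative powers of $k$ that we need. We take $\Delta$ large, so that in particular $m\le k$.

**The hidden sign.** For $\sigma=\pm1$, let $\mathcal C_\sigma$ be the set of $(r+1)$-tuples of nonnegative integers with sum $k^3-2+(1+\sigma)/2$. Put

$$
\Omega=\{-1,1\}\times\mathcal C_{-1}\times\mathcal C_{1}\times\{1,\dots,k\},\qquad k^6\le|\Omega|\le k^C.
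$$

A point $\omega\in\Omega$ specifies a sign $\sigma$, a tuple $(T_0,\dots,T_r)\in\mathcal C_\sigma$ and an index $\iota$. Let $b_{ij}(\omega)$, $0\le j<s$, be the binary digits of $T_i$.

We introduce the following *logical variables*:

- indicators $Y_\omega\in\{0,1\}$, for $\omega\in\Omega$;
- digits $B_{ij}\in\{0,1\}$, for $0\le i\le r$ and $0\le j<s$;
- decoys $Z_1,\dots,Z_k\in\{-1,1\}$;
- one further variable $Y_0\in\{0,1\}$.

Let $p\le k^C$ be their number. We identify the values $0,1$ with the spins $-1,1$. Define

$$
Q=Y_0+\Big(1-\sum_\omega Y_\omega\Big)^2+\sum_\omega Y_\omega\Big(\sum_{i,j}\mathbf 1\{B_{ij}\ne b_{ij}(\omega)\}+\mathbf 1\{Z_{\iota(\omega)}\ne\sigma(\omega)\}\Big).
$$

This is a nonnegative integer. It vanishes exactly when $Y_0=0$, a single $Y_\omega$ equals one, the digits are those of $\omega$, and $Z_\iota=\sigma$. Expand the square as $1-\sum Y_\omega+2\sum_{\omega<\omega'}Y_\omega Y_{\omega'}$. Then $Q-1$ is a sum of terms in one or two variables, and only the terms $-Y_\omega$ can be negative.

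**The Ising model.** Replace each logical variable by a *cluster*, which is a row of $p$ blocks of $4m$ spins. Join two spins of a cluster if they lie in the same block or in consecutive blocks. Let $\mathrm{cut}(x)$ be the number of these edges whose endpoints disagree.

For each term of $Q-1$, make $m$ copies and evaluate each copy on previously unused spins of the relevant clusters. Let $\widetilde Q(x)$ be $m$ plus the sum of all the copies. A *ground state* is a configuration in which every cluster is constant and $Q=0$. Whenever all clusters are constant, $\widetilde Q=mQ$.

Take an unused spin $z_0$ in the cluster $\Gamma_0$ of $Y_0$, and unused spins $z_{ij},z'_{ij}$ in the cluster of $B_{ij}$. Put

$$
\Phi(x)=h_o+\frac\beta2x_{z_0}+\sum_{i,j}\Big[\Big(\frac\beta2+\frac{\beta2^j}{|\Omega|}\Big)x_{z_{ij}}-\frac\beta2x_{z'_{ij}}\Big].
$$

In a ground state, the sum over $i,j$ equals $\frac\beta{|\Omega|}\big(2\sum_iT_i-(r+1)(k^3-1)\big)$. We can therefore choose $h_o=\beta/2+O(k^{-3})$ so that $\Phi=\beta\sigma/|\Omega|$ in every ground state.

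Finally, add the vertex $o$ and $k'$ isolated vertices, called *coins*. The number $k'\le k^C$ is fixed below. Set

$$
\pi(x)\propto\exp\big(-2\beta\,\mathrm{cut}(x)-2\beta\widetilde Q(x)+x_o\Phi(x)\big).\tag{6}
$$

A cluster spin has at most $12m-1$ neighbors in its cluster, with coupling $\beta$, and at most one other neighbor. Each copy of a term produces couplings of size $\beta$ or $\beta/2$ and fields of size at most $\beta$. Hence $\pi\in\mathcal I(\Delta)$ and $d\le k^C$.

**Lemma 10.** *The ground states have probability at least $1-e^{-\beta m}$. If $S$ consists of spins from distinct decoy clusters, then $\pi(a_S)\le k^{C_0}2^{-|S|}$ for all $a_S$, where $C_0$ does not depend on $k'$. Given the spins outside $\Gamma_0$, the probability that $\Gamma_0$ contains a spin $+1$ is at most $Ce^{-2\beta m}$.*

The proof is a Peierls-type estimate and is given in the Appendix. We now fix

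$$
\gamma=\tanh(\beta/|\Omega|),\qquad \varepsilon=\gamma^2k^{-3},\qquad M=\lceil12k^{C_0}\varepsilon^{-3}\rceil,\qquad k'=M^3.
$$

Let $\pi_0$ be $\pi$ conditioned on the ground states, and mark quantities computed under $\pi_0$ by a subscript $0$. Lemma 10 gives

$$
\mathrm{He}^2(\pi,\pi_0)\le2e^{-\beta m}.\tag{7}
$$

The quantity $\cosh\Phi$ is constant on ground states, so $\pi_0$ has a simple description. The point $\omega$ is uniform and $Z_\iota=\sigma$. The other decoys and the coins are independent fair signs. Given all other spins, $X_o$ has mean $\gamma\sigma$.

**Lemma 11.** *Let $S$ be a set of decoy spins meeting exactly $t$ clusters. Let $U\subset V\setminus\{o\}$ consist of at most $r$ vertices, none a decoy spin. Then*

$$
H_0(o|S\cup U)=\log2-tk\varepsilon/2+O(\varepsilon).
$$

*Moreover, $\nu_0(o;z|S)=\gamma/k$ if $z$ lies in a decoy cluster disjoint from $S$, and $\nu_0(o;z|S)=O(\gamma k^{-3})$ for every other $z\ne o$.*

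*Proof.* Let $\mathcal J$ index the decoy clusters met by $S$. Averaging over $\iota$ gives

$$
\mathbb P_0(Z_{\mathcal J}=a\mid\sigma)=2^{-t}\Big(1+\frac\sigma k\sum_{j\in\mathcal J}a_j\Big).
$$

Thus $Z_{\mathcal J}$ is uniform, and $\mu_S:=\mathbb E_0(\sigma|X_S)=k^{-1}\sum_{j\in\mathcal J}Z_j$. It follows that $\mathbb E_0\mu_S^2=t/k^2$. The same formula for $\mathcal J\cup\{j\}$ gives $\mathrm{Cov}_0(\sigma,Z_j|X_S)=1/k$ for $j\notin\mathcal J$.

Given $\sigma$, the tuple $T$ is independent of $Z$. Any $r$ of its entries are uniform on the nonnegative $r$-tuples with sum at most $k^3-2+(1+\sigma)/2$. The two laws for $\sigma=\pm1$ are at total variation distance $r/(k^3-1+r)$. Each indicator vanishes except with probability at most $k^{-6}$, the variable $Y_0$ vanishes, and the coins are independent of everything else. Therefore the joint law of $X_U$ and $(\sigma,Z)$ is within $O(k^{-3})$ of the product of their laws in total variation. Maximizing over functions $f$ with values in $[-1,1]$, we obtain

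$$
\mathbb E_0\mu_{S\cup U}^2=\max_f\mathbb E_0\big[2\sigma f(X_{S\cup U})-f(X_{S\cup U})^2\big]=t/k^2+O(k^{-3}).
$$

Similarly, if $z\ne o$ is not a decoy spin,

$$
\mathbb E_0|\mathrm{Cov}_0(\sigma,X_z|X_S)|=\max_f\mathbb E_0\big[f(X_S)(\sigma-\mu_S)X_z\big]=O(k^{-3}).
$$

Spins in clusters met by $S$ have conditional covariance zero. Replacing $\sigma$ by $X_o$ multiplies all these conditional means and covariances by $\gamma$. Finally, a sign with mean $y$ has entropy $\log2-y^2/2+O(y^4)$, and $\gamma^4\le\varepsilon$. ∎

*Proof of Theorem 9.* Choose $c$ so small that $n<2^k$. We work on the event of Proposition 4 with $\rho=1/k$. By Lemma 2, $\Lambda=O(\Delta)$ and $\lambda_0=O(\Delta^2)$. Every further exceptional event will have probability $O(1/k)$.

**Part (a).** Put $\xi=\varepsilon/d$. For $n\ge e^{C\Delta}$ and $\lambda\ge C\Delta^2$, Proposition 4(ii), Lemma 3 and (7) give

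$$
|\widehat H(z|S)-H_0(z|S)|\le\xi+\theta2^{|S|}/10\quad\text{for all }z,S.\tag{8}
$$

If $n\ge e^{C\Delta}\lambda$, then $\theta\le\xi$, and $\widehat G=G^*$ by Theorem 5(a).

Suppose first that $\theta>\xi$, and that a greedy path reaches a graph containing all edges inside clusters. In the first such graph, one of these edges $zz'$ has just been added. Without it, both endpoints still have a neighbor in their cluster. By (8), dropping it raises the entropies by at most $2\xi+(\kappa_z+\kappa_{z'})/20$. It lowers the penalty by $(\kappa_z+\kappa_{z'})/2$. Since $\kappa_z,\kappa_{z'}\ge4\theta$, this contradicts (5).

From now on let $\theta\le\xi$. Call a cluster spin *live* if it is not constant under $\pi_0$. Call two live spins *twins* if they are almost surely equal or almost surely opposite under $\pi_0$. Each class of twins is a union of clusters, and so has even size. The joint probabilities of two cluster spins are multiples of $1/(4|\Omega|)$. Hence, for live $z$ and any live $z'$ that is not its twin,

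$$
H_0(z)\ge H_0(z|z')\ge\frac{\log 2}{2|\Omega|}.\tag{9}
$$

The right side is much larger than $\gamma^2$.

Call a graph *good* if $-F(G)\le(k'+1)\log2+4\varepsilon$. By (8), a matching that pairs every live spin with a twin is good. We prove by induction that every graph $G$ on a greedy path has two properties:

- (P1) $G$ is a matching of twins, or $G$ is good.
- (P2) $G(o)$ consists of decoy spins.

The empty graph has both. No decoy spin is a true neighbor of $o$, so (P2) proves (a). Consider a step from $G$ to $G'=K\cup E$.

*Proof of (P1).* If $G$ is good, so is $G'$. Otherwise $K$ is a matching of twins. If it leaves fewer than $2|E|$ live spins unmatched, it can be completed using fewer than $|E|$ edges. Then (5) shows that $G'$ is good.

Suppose that at least $2|E|$ live spins are unmatched. They can be paired off as twins. So adding $|E|$ suitable edges increases $F$ by the sum of the $2|E|$ largest values of $H_0(z)$ among them, up to an error $O(\xi)$. On the other hand, $o$ can gain at most $\gamma^2$ under $\pi_0$, while coins, constant spins and matched spins gain nothing. Therefore

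$$
F(G')-F(K)\le\sum_z\big[H_0(z)-H_0(z|G'(z))\big]+O(\gamma^2),
$$

where $z$ runs over the endpoints of $E$ that are live and unmatched in $K$. By (5) and (9), there are exactly $2|E|$ such endpoints, and each has $H_0(z|G'(z))=O(\gamma^2)$. Thus $E$ is a matching of previously unmatched live spins, and by (9) it matches twins.

*Proof of (P2).* We may assume that $G'$ is good. Under $\pi_0$, each coin has conditional entropy $\log2$, and $o$ has conditional entropy at least $\log2-\gamma^2$. Writing $\kappa_z=\kappa_z(G')$, we get from (8) that

$$
\sum_{z\text{ in a cluster}}H_0(z|G'(z))+\frac9{10}\sum_{z\in V}\kappa_z\le2\gamma^2.\tag{10}
$$

In particular $\kappa_o\le1$, so $2^{|G'(o)|}\le n<2^k$. Some decoy cluster is therefore disjoint from $G'(o)$. It has more than $k^3$ spins, so by (10) it contains a spin $w$ with $\kappa_w\le3\varepsilon$.

By induction, $G'(o)=S\cup U$ as in Lemma 11, and all edges from $o$ to $U$ belong to $E$. Suppose that there is $z\in U$. By Lemma 11, dropping $oz$ raises $H_0$ at $o$ by $O(\varepsilon)$.

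The same holds at $z$. This is clear if $z$ is a coin. Otherwise put $R=G'(z)\setminus\{o\}$. Under $\pi_0$ we can generate $X_o$ by copying $\sigma$ with probability $\gamma$ and tossing a fresh coin otherwise. Conditioning on this choice gives $H_0(z|R\cup\{o\})\ge(1-\gamma)H_0(z|R)$. Together with (10), this yields $I_0(z;o|R)=O(\gamma^3)=O(\varepsilon)$.

Now apply (5) with $E'=E\setminus\{oz\}$. By (8),

$$
\tfrac12(\kappa_o+\kappa_z)\le O(\varepsilon)+\tfrac3{20}(\kappa_o+\kappa_z),
$$

so $\kappa_o+\kappa_z=O(\varepsilon)$. Next replace $oz$ by $ow$ in $E$. At the three vertices $o,z,w$, all changes of penalty and all errors in (8) are $O(\varepsilon)$. The entropy $H_0$ rises by $O(\varepsilon)$ at $z$ and does not rise at $w$. By Lemma 11, it falls by $k\varepsilon/2-O(\varepsilon)$ at $o$. For large $k$ the replacement increases $F$, contradicting (5). Hence $U=\emptyset$, which proves (P2) and part (a).

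**Part (b).** Fix either score. Let $t_0$ be the largest integer $t\ge0$ with $2^t\le n\varepsilon^3$, and put $t_0=0$ if there is none. Then $t_0<k$ and $n2^{-t_0}\le2\varepsilon^{-3}$.

*The first $t_0$ steps.* If $t_0\ge1$, Proposition 4(i) and (7) show that $\mathrm{He}(\widehat\pi_W,(\pi_0)_W)=O(\varepsilon)$ whenever $|W|\le t_0+1$. By Lemma 3, every score computed in these steps is within $O(\varepsilon)$ of its value under $\pi_0$. Lemma 11 then shows inductively that each step selects a spin from a new decoy cluster. Its score is $k\varepsilon/2+O(\varepsilon)$ against $O(\varepsilon)$ for $\widehat I$, and $\gamma/k+O(\varepsilon)$ against $O(\gamma k^{-3})$ for $\widehat\nu$.

A set $S$ partitions the observations into *cells* according to the value of $X_S$. If $S$ consists of $t_0$ spins from distinct decoy clusters, Lemma 10 shows that each cell has binomial size with mean at most $M/6$. Its size exceeds $M$ with probability at most $2^{-M}$. There are at most $(2d)^k$ choices of $S$ and of its value, and $M\ge k^2$. We may therefore assume that all cells of $S_t$ have size at most $M$ for every $t\ge t_0$.

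*A lower bound on the best score.* By Hoeffding's inequality, except with probability at most $2n^2e^{-M/8}$, we have

$$
\Big|\frac1{k'}\sum_{z\text{ coin}}X_z^{(i)}X_z^{(j)}\Big|\le\frac1{2M}\quad\text{for all }i\ne j.\tag{11}
$$

Let $t\ge t_0$. Call a cell of $S_t$ *mixed* if $X_o$ takes both values on it, and let $n_t$ be the number of observations in mixed cells. Other cells contribute nothing to either score, so the procedure halts if $n_t=0$.

For a mixed cell $\mathcal D$ and $i\in\mathcal D$, let $y_i$ be $X_o^{(i)}$ minus the average of $X_o$ on $\mathcal D$. Then $\sum_iy_i^2\ge2$, and (11) gives

$$
\frac1{k'}\sum_{z\text{ coin}}\Big(\sum_{i\in\mathcal D}y_iX_z^{(i)}\Big)^2\ge\sum_iy_i^2-\frac1{2M}\Big(\sum_i|y_i|\Big)^2\ge1.
$$

The inner sum on the left equals $|\mathcal D|\,\widehat{\mathrm{Cov}}_{\mathcal D}(X_o,X_z)$. There are at least $n_t/M$ mixed cells, so some coin $z$ satisfies

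$$
\sum_{\mathcal D}\frac{|\mathcal D|}n\,\widehat{\mathrm{Cov}}_{\mathcal D}(X_o,X_z)^2\ge\frac{n_t}{nM^2}.
$$

If $n_t>0$, this coin is not in $S_t$. Both scores are at least half the left side, by Pinsker's inequality for $\widehat I$ and by $|\widehat{\mathrm{Cov}}|\le1$ for $\widehat\nu$. Thus the best score outside $\Gamma_0$ is at least $n_t/(2nM^2)$.

*No spin of $\Gamma_0$ is selected.* Run the procedure with $\Gamma_0$ removed from the candidates. The preceding bounds apply to this reduced run, which depends only on the data outside $\Gamma_0$. For $n_t>0$, let $f_t$ be the fraction of the $n_t$ observations in which $\Gamma_0$ contains a spin $+1$. By Lemma 10 and the independence of the observations, $f_t$ has conditional mean at most $Ce^{-2\beta m}$ given those data. By Markov's inequality, except with probability $Cde^{-\beta m}$, we have $f_t\le e^{-\beta m}$ at every step.

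Consider a cell where a spin equals $+1$ with frequency $f$. Its empirical entropy there, and its absolute covariance with $X_o$, are both at most $2\sqrt f$. By concavity, every spin of $\Gamma_0$ has score at most

$$
2e^{-\beta m/2}\,\frac{n_t}n<\frac{n_t}{2nM^2}.
$$

Hence the full run coincides with the reduced run. It halts without selecting $z_0\in G^*(o)$, which proves (b). ∎

## Discussion

On $\mathcal I(\Delta)$, exact maximization of (1) needs a sample that is singly exponential in the degree, whereas stepwise maximization needs a doubly exponential one. The gap does not reflect computational hardness, since the algorithm of Klivans and Meka (2017) learns these models in polynomial time from singly exponential samples. For forward selection it is not caused by the penalty either, since Theorem 9(b) involves none.

Several questions remain. We have not matched the constants in the inner exponents, and Theorem 9(a) does not treat penalties below $C\Delta^2$. The example uses couplings of both signs, and we do not know whether a ferromagnetic example exists. The lower bound also leaves open the behavior of simulated annealing, the other heuristic proposed by Leonardi and Severino.

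## Appendix

*Proof of Lemma 2.* Let $\Phi_v=h_v+\sum_uJ_{uv}X_u$. Then $|\Phi_v|\le\beta(\Delta+1)$ and $\mathbb E(X_v|X_{V\setminus\{v\}})=\tanh\Phi_v$. This gives condition 2. It also shows that $\tanh'\ge2\delta$ on $[-\beta(\Delta+1),\beta(\Delta+1)]$, and that each spin has variance at least $2\delta$ given all the others.

If $S$ misses a neighbor $u$ of $v$, conditioning further on $X_{V\setminus\{u\}}$ gives $\mathrm{Var}(\Phi_v|X_S)\ge(\beta/2)^2\,2\delta$. Hence

$$
\sum_{u\in G^*(v)\setminus S}J_{uv}\mathrm{Cov}(X_v,X_u|X_S)=\mathrm{Cov}(\tanh\Phi_v,\Phi_v|X_S)\ge2\delta\,\mathrm{Var}(\Phi_v|X_S)\ge\beta^2\delta^2.
$$

Some $u$ in the sum therefore has $\nu(v;u|S)\ge\beta\delta^2/\Delta$. For two signs, the $\ell_1$ distance between the joint law and the product of the marginals is the absolute covariance. The inequalities of Pinsker and Jensen now give $I(v;u|S)\ge\nu(v;u|S)^2/2$. ∎

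*Proof of Lemma 3.* Regard the conditional entropy as a homogeneous function of the vector $y=\sqrt P$. Its partial derivatives are $-2y(a_v,a_S)\log P(a_v|a_S)$. Since $x\log^2x\le1$ on $[0,1]$, the gradient has norm at most $2\sqrt q\,\|y\|_2$. Integrate along the segment from $\sqrt P$ to $\sqrt{P'}$, and extend to laws with zeros by continuity.

For the second claim, regard $P(a_S)\mathrm{Cov}(X_v,X_z|a_S)$ as a function of the four probabilities $P(a_v,a_z,a_S)$. Each partial derivative is a product of two centered spins and has absolute value at most $4$. Thus $\nu$ changes by at most $4\|P-P'\|_1\le8\,\mathrm{He}(P,P')$. ∎

Proposition 4 uses the following inequality, obtained by the usual martingale method.

**Lemma 12.** *Assume (2), $|f|\le1$ and $n\,\mathbb E_\pi f^2\le B$, with $B>0$. For $0\le y\le2B$,*

$$
\mathbb P\Big(\sum_{i=1}^n[f(X^{(i)})-\mathbb E_\pi f]\ge y\Big)\le\exp\Big(-\frac{y^2}{16\Psi^2B}\Big).
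$$

*Proof.* Put $g=f-\mathbb E_\pi f$ and $b^2=\mathbb E_\pi g^2\le1$. The sum has martingale increments $D_i=U_i-\mathbb E(U_i|\mathcal F_{i-1})$, where $U_i=\sum_{j=i}^n\mathbb E(g(X^{(j)})|\mathcal F_i)$. By (2),

$$
|U_i|\le|g(X^{(i)})|+(\Psi-1)b,\qquad \mathbb E(g(X^{(i)})^2|\mathcal F_{i-1})\le\Psi b^2.
$$

Therefore $|D_i|\le4\Psi$ and $\mathbb E(D_i^2|\mathcal F_{i-1})\le4\Psi^2b^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{t\sum D_i}\le e^{4t^2\Psi^2B}$ for $0\le t\le1/(4\Psi)$. Apply Markov's inequality with $t=y/(8\Psi^2B)$. ∎

*Proof of Proposition 4.* Fix a nonempty $W$. For $a\in A^W$, let $N_a=n\widehat\pi_W(a)$ and $\mu_a=n\pi_W(a)$. Let $\mathbf j_a$ be $\sqrt{N_a}-\sqrt{\mu_a}$ rounded toward zero.

For a fixed nonzero integer vector $j$, put $f(a)=j_a/(\sqrt{\mu_a}+|j_a|)$. Then $|f|\le1$ and $n\,\mathbb E_\pi f^2\le\|j\|^2$. On the event $\mathbf j=j$,

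$$
\sum_af(a)(N_a-\mu_a)\ge\sum_aj_a^2\,\frac{\sqrt{N_a}+\sqrt{\mu_a}}{\sqrt{\mu_a}+|j_a|}\ge\frac{\|j\|^2}2.
$$

Lemma 12 gives $\mathbb P(\mathbf j=j)\le\exp(-\|j\|^2/(64\Psi^2))$. Summing over $j$, we obtain

$$
\mathbb E\exp\big(\|\mathbf j\|^2/(128\Psi^2)\big)\le(22\Psi)^{q^{|W|}}.
$$

Also $n\,\mathrm{He}^2(\widehat\pi_W,\pi_W)\le2\|\mathbf j\|^2+2q^{|W|}$. For a suitable $C$, the bound (i) thus fails for $W$ with probability at most $\rho(4d)^{-|W|}$. These probabilities sum to at most $\rho/3$.

Next write $\widehat H(v|S)=\ell(v,S)-e(v,S)$, where

$$
\ell(v,S)=-\frac1n\sum_i\log\pi(X_v^{(i)}|X_S^{(i)}),\qquad e(v,S)=\sum_{a_S}\widehat\pi(a_S)\,D\big(\widehat\pi(\cdot|a_S);\pi(\cdot|a_S)\big),
$$

and $D$ is the Kullback–Leibler divergence. The summands of $\ell$ lie in $[0,\Lambda]$ and have mean $H(v|S)$. Lemma 12 and a union bound show that, except with probability $2\rho/3$,

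$$
|\ell(v,S)-H(v|S)|\le C\Lambda\sqrt{(|S|+1)\log(d/\rho)/n}\quad\text{for all }v,S.
$$

For $0\le x\le1/\delta$ we have $x\log x-x+1\le C\Lambda(\sqrt x-1)^2$. Each divergence in $e(v,S)$ is therefore at most $C\Lambda$ times the corresponding squared Hellinger distance. For each $a_S$, apply

$$
\|y\|\,\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le2\|y-y'\|
$$

to $y=\sqrt{\widehat\pi(\cdot,a_S)}$ and $y'=\sqrt{\pi(\cdot,a_S)}$. This gives

$$
0\le e(v,S)\le C\Lambda\,\mathrm{He}^2(\widehat\pi_{S\cup\{v\}},\pi_{S\cup\{v\}}).
$$

Together with (i), this proves (ii) after enlarging the constant in $\lambda_0$. It also proves (iii), because $\ell(v,S)$ is the same for all $S\supset G^*(v)$. ∎

*Proof of Lemma 10.* We omit the coins, which are independent of the rest. The ground states have total weight at least $2^k$ in (6).

Consider one cluster and assign each block a majority sign. Each minority spin accounts for at least $2m$ cut edges inside its block. Each change of sign between consecutive blocks accounts for at least $4m^2\ge2m$ cut edges between them. A configuration is determined by the first sign, the positions of the changes and the set of minority spins. Hence the nonconstant configurations of the cluster satisfy

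$$
\sum e^{-2\beta\,\mathrm{cut}}\le2(1+e^{-4\beta m})^{5pm}-2\le20pm\,e^{-4\beta m}.\tag{12}
$$

Fix the set $\mathcal B$ of nonconstant clusters. Suppose that exactly $j$ of the constant indicator clusters equal one. Discarding nonnegative terms gives

$$
\widetilde Q\ge m\big[(j-1)^2-|\mathcal B|\big].
$$

The sum of $e^{x_o\Phi}$ over $x_o$ is at most $k^C$. So is the number of values of the constant clusters among the digit clusters and $\Gamma_0$. Put $\eta=20pm\,e^{-2\beta m}$. By (12), the configurations with this $\mathcal B$ have total weight at most

$$
k^C2^k\eta^{|\mathcal B|}\sum_{j\ge0}|\Omega|^je^{-2\beta m(j-1)^2}.\tag{13}
$$

In the last sum, the term $j=1$ equals $|\Omega|$, and the other terms add up to at most $3|\Omega|^2e^{-2\beta m}$.

The sum of $\eta^{|\mathcal B|}$ over nonempty $\mathcal B$ is at most $2p\eta$. If $\mathcal B=\emptyset$ and the configuration is not a ground state, then $\widetilde Q\ge m$, so the term $j=1$ acquires a factor $e^{-2\beta m}$. Thus the configurations that are not ground states have probability at most $k^Ce^{-2\beta m}\le e^{-\beta m}$.

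In deriving (13), we discarded every term of $\widetilde Q$ that involves a decoy. By spin-flip symmetry, prescribing one spin of a decoy cluster therefore halves that cluster's factor in the bound. Summing (13) over all $\mathcal B$, with the spins in $S$ prescribed, gives $\pi(a_S)\le k^{C_0}2^{-|S|}$.

Finally, $\Gamma_0$ is joined to the rest only by the edge $oz_0$. Condition on all spins outside $\Gamma_0$. By (12), the total weight of its other configurations, relative to the configuration with all spins $-1$, is at most

$$
e^\beta\big(e^{-2\beta m}+20pm\,e^{-4\beta m}\big)\le Ce^{-2\beta m}.\qquad∎
$$
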